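# A Randomized Simulator Curriculum Makes Policy Gradient Globally Convergent for Multivariable LQG Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be transferred by moving a simulator slowly from a source system to a target system while gradient training continues. We study when this reaches the global optimum in linear-quadratic-Gaussian (LQG) control, with positive definite costs and noise and with full-order linear recurrent policies. Slowness alone is insufficient: on a straight segment of well-conditioned systems, gradient descent with step size at most 1/4 needs exponentially many steps under every schedule.

Our main theorem shows that a small random perturbation of all simulator parameters removes this obstacle. Suppose there are at least two sensors and two actuators, the nominal path is uniformly stabilizable and detectable, and the initial policy is a nondegenerate optimum of the source. Then, with high probability, plain gradient descent stays near the global optimum along the whole path, even if the path is chosen adaptively. The number of steps is polynomial when the numbers of sensors and actuators are proportional to the state dimension. If the simulator is given auxiliary sensors and actuators, which are discarded at deployment, polynomially many steps suffice for every well-conditioned target, starting from a random policy. With one sensor and one actuator, the main theorem is false.

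## 1 Introduction

Policies trained in simulation often fail when the dynamics change. In Relative Policy-Transition Optimization (RPTO), Xu et al. (2024) respond by training the simulator toward the target while the policy keeps learning. They argue that the intermediate simulators form a curriculum, so the simulator should move slowly. They leave its pace, and its combination with domain randomization, to future work. Their bounds concern single updates and do not address the question behind the method: *does a slowly moving simulator carry a gradient-trained policy to the global optimum of the target?*

We study this question in LQG control, the standard model of continuous control from noisy sensors. Its cost is nonconvex in the policy, and a source policy may have infinite cost on the target. Three lines of earlier work are relevant.

The first analyzes curricula in reinforcement learning. Li et al. (2023) treat tabular policy gradient with changing rewards and fixed dynamics. Huang et al. (2022) bound the loss between consecutive tasks. Chen and Agazzi (2021) vary the discount factor, and van der Laan and Kallus (2026) vary the entropy temperature. These results concern fully observed states.

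The second studies policy gradient in linear control (Hu et al. 2023). With full observation it converges globally (Fazel et al. 2018), and annealing the discount supplies a stabilizing start (Perdomo et al. 2021). For LQG, controllable and observable stationary points are globally optimal, but saddles exist and the optimum can itself be nonminimal (Tang et al. 2023). Kraisler and Mesbahi (2024) prove local convergence of a Riemannian method. Global guarantees are known for filtering with a regularizer and a reconditioning step (Umenberger et al. 2022), and for policies that act on a window of past inputs and outputs (Zhao et al. 2023; Fallah et al. 2025). To our knowledge, none was known for plain gradient descent on the LQG cost over recurrent policies, with or without a curriculum.

The third is numerical continuation. Ge et al. (1996) apply probability-one homotopies to the optimality equations of controller synthesis. Beltrán and Pardo (2011) bound the cost of solving polynomial systems by following a path from a random solved instance. We borrow that viewpoint.

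Write $n,m,p$ for the numbers of states, actuators and sensors, and let
$$k=\lceil (n+1)/\min(m,p)\rceil .$$
Our algorithm perturbs each waypoint of the simulator at random and takes ordinary gradient steps while moving between waypoints. We prove the following.

- **Transfer (Theorem 5).** Let $m,p\ge2$, and start from a nondegenerate source optimum. Along any well-conditioned nominal path, the algorithm stays $\epsilon$-optimal with high probability and needs $M^{O(k)}$ steps. Here $M$ is polynomial in $1/\epsilon$, the dimensions and the other problem parameters.
- **Learning from scratch (Corollary 6).** With $n$ auxiliary sensors and actuators in the simulator, a two-segment curriculum takes a random policy to an $\epsilon$-optimal one in polynomially many steps, for every well-conditioned target.
- **Obstructions (Propositions 7 and 8).** Without randomization, exponentially many steps can be necessary. With $m=p=1$, there are nondegenerate source optima that no curriculum can transfer.

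The proof shows that gradient descent can follow the optimum as long as the optimal policy uses all of its memory. The systems whose optimal policy fails to do so form a set of codimension at least two, and a random segment avoids this set by an inverse-polynomial margin. A conservation law keeps the policy's internal coordinates from degenerating along the way.

The results concern the curriculum mechanism of RPTO. We use the simulator's policy gradient in place of RPTO's soft actor-critic update, and we treat model fitting as an arbitrary source of waypoints. A learner who reads the simulator's matrices could of course solve Riccati equations. Our policy updates use only cost gradients or rollouts.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tuple, and $\|\cdot\|$ for the operator norm. Let $\mathrm{st}(X)=\sum_{j\ge0}\|X^j\|$, and call $X$ *stable* if this sum is finite. Every $O(\cdot)$ hides an absolute constant.

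**LQG Control.** A *plant* is a tuple $\phi=(A,B,C,Q,W)$, with $Q$ and $W$ symmetric positive definite. It evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and the $(w_t;v_t)$ are independent $\mathcal N(0,W)$. The stage cost is $(x_t;u_t)^\top Q(x_t;u_t)$.

A *policy* $\theta=(F,L,K)$ has memory $z_t\in\mathbb R^n$ and acts by
$$z_{t+1}=Fz_t+Ly_t,\qquad u_t=Kz_t .$$
Its impulse response is $h_j(\theta)=KF^{j-1}L$ for $j\ge1$. Put
$$\mathcal A=\begin{pmatrix}A&BK\\LC&F\end{pmatrix},\quad \mathcal Q=\mathrm{diag}(I,K)^\top Q\,\mathrm{diag}(I,K),\quad \mathcal W=\mathrm{diag}(I,L)\,W\,\mathrm{diag}(I,L)^\top .$$
If $\mathcal A$ is stable, the average cost is
$$J(\phi,\theta)=\mathrm{tr}(\mathcal QX),\qquad\text{where } X=\mathcal AX\mathcal A^\top+\mathcal W. \tag{1}$$
Otherwise $J=\infty$. The *gap* is $\Delta(\phi,\theta)=J(\phi,\theta)-\min_{\theta'}J(\phi,\theta')$. For invertible $T$, the change of memory coordinates $T\cdot\theta=(TFT^{-1},TL,KT^{-1})$ leaves $J$ unchanged.

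**Regular Plants.** For $\kappa\ge n+m+p$, a plant is *$\kappa$-regular* if $|\phi|\le\kappa$, $Q\succeq I/\kappa$, $W\succeq I/\kappa$, and there are $K',L'$ of norm at most $\kappa$ with
$$\mathrm{st}(A+BK')\le\kappa,\qquad \mathrm{st}(A-L'C)\le\kappa .$$
This is what we mean by well-conditioned. Every stabilizable and detectable plant is $\kappa$-regular for some $\kappa$. The matrix $A$ may be unstable.

**The Riccati Equations.** For a regular plant, the equations
$$Q+[A\ B]^\top S[A\ B]=\mathrm{diag}(S,0)+[-K_*\ I]^\top G[-K_*\ I], \tag{2}$$
$$W+[A;C]\,\Sigma\,[A;C]^\top=\mathrm{diag}(\Sigma,0)+[L_*;I]\,N\,[L_*;I]^\top \tag{3}$$
have unique solutions with $S,G,\Sigma,N\succ0$ and with $A+BK_*$ and $A-L_*C$ stable. Moreover, $x^\top Sx$ is the least total cost from state $x$ in the noiseless, fully observed system (Lancaster and Rodman 1995). Equation (3) is (2) for the transposed system. We set
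$$F_*=A+BK_*-L_*C,\qquad \theta_*(\phi)=(F_*,L_*,K_*).$$

**Degenerate Policies.** Let
$$\mathcal C(\theta)=[L,FL,\dots,F^{k-1}L],\qquad \mathcal O(\theta)=[K;KF;\dots;KF^{k-1}].$$
Let $\mathcal Z$ be the set of policies for which one of these matrices has rank less than $n$. The *margin* of a plant is
$$d(\phi)=\mathrm{dist}(\theta_*(\phi),\mathcal Z).$$
Its optimum is *nondegenerate* if $d(\phi)>0$.

**Volumes of Tubes.** Let $Z\subset\mathbb R^q$ be the common zero set of finitely many polynomials of degree at most $g$, with $\dim Z\le q-2$. Let $x$ be uniform in a ball of radius $\rho$. Theorem 1.1 of Basu and Lerario (2023) bounds $\Pr[\mathrm{dist}(x,Z)\le\alpha]$ by $4(4qg\alpha/\rho)^2(1+(4g+1)\alpha/\rho)^{q-2}$. Hence
$$\Pr[\mathrm{dist}(x,Z)\le\alpha]\le200\,(qg\alpha/\rho)^2 . \tag{4}$$
Indeed, the last factor is at most $e$ if $5qg\alpha\le\rho$, and (4) is trivial otherwise.

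## 3 The Value Relativity Lemma for LQG

Xu et al. split the difference of two returns into a dynamics-induced gap and a policy-induced gap. In LQG, the second has the following closed form, which is the classical completion of squares.

**Lemma 1.** *Let $\phi$ be regular. Then $\theta_*(\phi)$ is optimal. If $\theta$ is stabilizing, $\mathcal K=[-K_*\ \ K]$ and $\mathcal L=[L_*;L]$, then*
$$\Delta(\phi,\theta)=\sum_{j\ge0}\big|G^{1/2}\mathcal K\mathcal A^j\mathcal LN^{1/2}\big|^2 . \tag{5}$$

The proof is in Appendix A. Equation (5) forces a policy with small gap to have almost the optimal impulse response. When the margin is positive, this determines the policy up to a change of coordinates.

**Proposition 2.** *There is an absolute constant $c_1\ge1$ with the following property. Let $\phi$ be $R$-regular with $d(\phi)\ge1/R$, and put $\Gamma=R^{c_1k}$. If $|\theta|\le R$ and $\Delta(\phi,\theta)\le1/\Gamma$, then:*

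*(a) There is $T$ with $\|T\|,\|T^{-1}\|\le\Gamma$ such that $|\theta-T\cdot\theta_*|^2$ and $|T^{-1}\cdot\theta-\theta_*|^2$ are at most $\Gamma\Delta(\phi,\theta)$.*

*(b) On the ball of radius $1/\Gamma$ around $(\phi,\theta)$, we have $\mathrm{st}(\mathcal A)\le\Gamma$, and the first two derivatives of $\Delta$ have norm at most $\Gamma$.*

*(c) $\Delta(\phi,\theta)\le\Gamma\,|\nabla_\theta J(\phi,\theta)|^2$.*

The proof is in Appendix C.

## 4 Policy Optimization in a Moving Simulator

Suppose the simulator passes through $\phi_0,\phi_1,\dots$ while the policy takes gradient steps with errors $e_i$:
$$\theta_{i+1}=\theta_i-\eta\big(\nabla_\theta J(\phi_i,\theta_i)+e_i\big). \tag{6}$$
Proposition 2(c) suggests that each step repairs the damage done by a small move of the simulator. However, the optimal policies $T\cdot\theta_*$ form an unbounded set. Over a long curriculum the iterates could drift along it until the proposition no longer applies. The next theorem rules this out, with no regularization or projection.

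**Theorem 3.** *There is an absolute constant $c_2$ with the following property. Suppose every $\phi_i$ is $M$-regular with $d(\phi_i)\ge1/M$, that $\sum_i|\phi_{i+1}-\phi_i|\le M$, and that $|\theta_0|\le M$. Let $0<\eta\le M^{-c_2k}$, and assume*
$$\Delta(\phi_0,\theta_0)\le\eta,\qquad |\phi_{i+1}-\phi_i|\le\eta^3,\qquad \textstyle\sum_i|e_i|\le\eta^2 .$$
*Then for every $i$ we have $\Delta(\phi_i,\theta_i)\le\eta$, and some change of coordinates brings $\theta_i$ within $1/M$ of $\theta_*(\phi_i)$.*

The proof, in Appendix D, uses the matrix
$$\mu(\theta)=FF^\top-F^\top F+LL^\top-K^\top K .$$
Gradient steps preserve $\mu$ to first order on *every* plant, so its approximate conservation is unaffected by the moving simulator. Near a nondegenerate optimum, a bound on $\mu(\theta)$ in turn bounds $|\theta|$.

## 5 Randomized Transition Optimization

Theorem 3 needs a margin at every point of the path. A model-fitting rule has no reason to provide one, since the margin depends on the optimal policy. Randomization provides it without computing that policy.

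Let $\xi$ be uniform on the unit ball of the space of tuples $(A,B,C,Q,W)$, with $Q,W$ symmetric. Thus the dynamics, noise covariance and cost weights are all perturbed.

**Theorem 4.** *There is an absolute constant $c_3$ such that the following hold whenever $m,p\ge2$ and $0<\sigma\le\kappa^{-c_3}$.*

*(a) If $\bar\phi$ is $\kappa$-regular, then for every $\alpha>0$,*
$$\Pr[d(\bar\phi+\sigma\xi)\le\alpha]\le\kappa^{O(1)}(\alpha/\sigma)^2 .$$

*(b) Suppose every plant on the segment $[\phi,\bar\phi]$ is $\kappa$-regular, and $d(\phi)\ge d_0$ with $d_0\in(0,1]$. Then for $0<\alpha<d_0/2$,*
$$\Pr\big[\text{some plant on }[\phi,\bar\phi+\sigma\xi]\text{ has margin at most }\alpha\big]\le\kappa^{O(1)}\frac{\alpha}{(\sigma d_0)^2}.$$

The proof is in Appendix E. The square in (a) is where two sensors and two actuators are used. Covering a segment takes about $1/\alpha$ points, so a first-power bound would give nothing in (b).

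## 6 Randomized Policy-Transition Optimization Algorithm

Algorithm 1 combines the two ingredients. The waypoints may depend on earlier policies and on any target data collected so far, as in the closed loop of RPTO.

> **Algorithm 1.**
>
> **Input:** source $\bar\phi_0$, policy $\theta_0$, number of rounds $r$, radius $\sigma$, step size $\eta$, steps per round $\tau$.
>
> Set $(\phi,\theta)=(\bar\phi_0,\theta_0)$. For $\ell=1,\dots,r$:
>
> 1. Obtain a waypoint $\bar\phi_\ell$ from any rule.
> 2. Draw a fresh $\xi$, and set $\dot\phi=(\bar\phi_\ell+\sigma\xi-\phi)/\tau$.
> 3. Repeat $\tau$ times: $\theta\leftarrow\theta-\eta\nabla_\theta J(\phi,\theta)$, and then $\phi\leftarrow\phi+\dot\phi$.

**Theorem 5.** *There are absolute constants $c_0,c$ with the following property. Let $m,p\ge2$ and $\epsilon,\delta,d_0\in(0,1]$. Assume that:*

*(i) $\theta_0$ is optimal for $\bar\phi_0$, and $d(\bar\phi_0)\ge d_0$;*

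*(ii) every plant on each segment $[\bar\phi_{\ell-1},\bar\phi_\ell]$ is $\kappa$-regular.*

*Set*
$$M=\frac{\kappa r(1+|\theta_0|)}{\epsilon\delta d_0},\qquad \sigma=\epsilon\kappa^{-c_0},\qquad \eta=M^{-ck},$$
*and take any $\tau\ge\eta^{-4}$. With probability at least $1-\delta$, every iterate $(\phi_i,\theta_i)$ of Algorithm 1 satisfies*
$$\Delta(\phi',\theta_i)\le\epsilon\qquad\text{for all }\phi'\text{ with }|\phi'-\phi_i|\le2\sigma .$$
*In particular, if the last waypoint is within $\sigma$ of the target, the final policy stabilizes the target and is $\epsilon$-optimal for it.*

*For $\tau=\lceil\eta^{-4}\rceil$, the same holds when gradients are estimated from rollout costs, using $M^{O(k)}$ simulator transitions in total.*

The proof is in Appendix F. No margin is assumed for the waypoints or the target, so the target's optimal policy may be nonminimal. By Theorem 4(a), a randomly perturbed source has inverse-polynomial margin with high probability.

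We can also dispense with (i) and (ii) by choosing the curriculum ourselves. For $|\theta|\le1/2$, let $\phi[\theta]$ be the plant with $A=F$, $B=0$, $C=0$ and
$$Q=\mathrm{diag}(I-F^\top F,0)+[-K\ I]^\top[-K\ I],\qquad W=\mathrm{diag}(I-FF^\top,0)+[L;I][L;I]^\top .$$
Equations (2) and (3) hold with $S,G,\Sigma,N$ equal to identity matrices, so $\theta_*(\phi[\theta])=\theta$. Every small policy is therefore optimal for an explicit source.

To *pad* a plant, replace $B,C,Q,W$ by $[B\ 0]$, $[C;0]$, $\mathrm{diag}(Q,I)$ and $\mathrm{diag}(W,I)$, adding $n$ idle actuators and $n$ idle sensors. In the perturbed simulator these become weakly coupled to the state. They give the policy faint privileged sensing and actuation during training.

**Corollary 6.** *Let the target $\phi^{\rm tar}=(A,B,C,Q,W)$ be $\kappa$-regular, and let $\epsilon,\delta\in(0,1]$. Draw $\theta_0$ uniformly from the ball of radius $1/2$. Run Algorithm 1, with suitable $\sigma,\eta,\tau$, on the waypoints*
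$$\bar\phi_0=\phi[\theta_0],\qquad \bar\phi_1=(0,B,C,Q,W),\qquad \bar\phi_2=\phi^{\rm tar}.$$

*(a) If $m,p\ge2$, then with probability at least $1-\delta$ it returns an $\epsilon$-optimal policy after $(\kappa/(\epsilon\delta))^{O(k)}$ steps.*

*(b) For any $m,p\ge1$, run the same procedure on the padded target and then delete the auxiliary sensors and actuators. With probability at least $1-\delta$, this returns an $\epsilon$-optimal policy for the original target after $(\kappa/(\epsilon\delta))^{O(1)}$ steps.*

The proof is also in Appendix F.

## 7 Didactic Examples

Jumping directly to the target can fail because the source policy need not stabilize it. The next two examples, proved in Appendix G, show that moving slowly can fail too.

**Without Randomization.** Let $\mathbf e_i$ denote standard basis vectors. For $\lambda\in[0,1]$, let $\phi^\lambda$ have
$$A=\lambda\sum_{i<n}\mathbf e_{i+1}\mathbf e_i^\top,\quad B=\mathbf e_n\mathbf e_1^\top,\quad C=\mathbf e_1\mathbf e_1^\top,\quad Q=I,\quad W=I .$$
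A disturbance is sensed at one end of a delay line and can be cancelled at the other. These plants are $(n+m+p)$-regular, and $\theta_*(\phi^0)=0$.

**Proposition 7.** *Let $n\ge5$, $m,p\ge1$ and $|\theta_0|\le1/4$. Run exact gradient descent with step sizes in $[0,1/4]$ on any sequence of plants $\phi^{\lambda_i}$. Then $\Delta(\phi^1,\theta_i)\ge1/8$ for all $i\le2^{n-3}/n$.*

The mechanism is the vanishing gradient of recurrent networks (Bengio et al. 1994), and no schedule along the segment cures it.

For comparison, take $m=p=n+1$ and perturb the source at random by a small inverse-polynomial amount. Its optimum $\theta_*$ has norm at most $1/4$, by Lemma 10 below. From this same policy, the unperturbed segment needs exponentially many steps, whereas Theorems 4(a) and 5 reach any fixed accuracy in $n^{O(1)}$ steps with high probability.

**One Sensor and One Actuator.** Let $m=p=1$. Take $\theta_0=(F_0,L_0,L_0^\top)$ of norm at most $1/2$, where $F_0$ is diagonal with distinct entries and $L_0$ has no zero entry. The source $\phi[\theta_0]$ has positive margin. Let the target be $\phi^{\rm tar}=\phi[(F_0,L_0,-L_0^\top)]$. The segment between them is regular.

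**Proposition 8.** *For every sequence of plants and step sizes, every iterate of exact gradient descent from $\theta_0$ has $\Delta(\phi^{\rm tar},\theta_i)\ge|L_0|^4$.*

Thus Theorem 5 is false for $m=p=1$. This reflects the fact that scalar transfer functions of a fixed order form a disconnected space (Brockett 1976). The proof uses a symmetry that also appears in Cohen-Karlik et al. (2022), and it needs the start to be exactly symmetric.

## 8 Future Work

We do not know whether the exponent $k$ is necessary for randomized curricula without padding. The unpadded case $\min(m,p)=1<\max(m,p)$ is also open, and we have not optimized the polynomial degrees. Practical simulators randomize only a few physical quantities, so it would be useful to know which low-dimensional perturbations satisfy Theorem 4. Nonlinear dynamics are outside our results.

## Appendix A. Proof of the Relativity Lemma 1

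Work in stationarity, and run the filter
$$\hat x_{t+1}=A\hat x_t+Bu_t+L_*\nu_t,\qquad \nu_t=y_t-C\hat x_t .$$
The error $\tilde x_t=x_t-\hat x_t$ obeys $\tilde x_{t+1}=(A-L_*C)\tilde x_t+w_t-L_*v_t$, whatever the policy. By (3), $\tilde x_t$ has covariance $\Sigma$, $\nu_t$ has covariance $N$, and $\tilde x_{t+1}$ is uncorrelated with $\nu_t$. Iterating the error recursion shows that $\tilde x_t$ is uncorrelated with all earlier $\nu_s$, and hence that $\nu$ is white. Also,
$$(\hat x_{t+1};z_{t+1})=\mathcal A\,(\hat x_t;z_t)+\mathcal L\nu_t .$$

Evaluate (2) at $(x_t;u_t)$ and take expectations. Stationarity gives
$$J=\mathbb E[w_t^\top Sw_t]+\mathbb E\big|G^{1/2}(u_t-K_*x_t)\big|^2 .$$
Now $u_t-K_*x_t=\mathcal K(\hat x_t;z_t)-K_*\tilde x_t$, and the two terms are uncorrelated. So $J$ equals the right side of (5) plus a constant that does not depend on $\theta$.

For $\theta=\theta_*$, the closed loop in the coordinates $(x,x-z)$ is
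$$\begin{pmatrix}A+BK_*&-BK_*\\0&A-L_*C\end{pmatrix}, \tag{7}$$
which is stable. In this case $z_t=\hat x_t$, so the right side of (5) vanishes. ∎

## Appendix B. Some Useful Lemmas

**Lemma 9.** *(a) A plant within $\kappa^{-3}$ of a $\kappa$-regular plant is $2\kappa$-regular.*

*(b) Let $b\ge n+m+p$, and suppose $|\phi|$, $|\theta|$ and $\mathrm{st}(\mathcal A)$ are at most $b$. On a ball of radius $b^{-O(1)}$ around $(\phi,\theta)$, we have $\mathrm{st}(\mathcal A)\le2b$, and the derivatives of $J$ of order at most three have norm at most $b^{O(1)}$.*

*Proof.* Expanding the powers of $X+E$ gives $\mathrm{st}(X+E)\le\sum_{j\ge0}\mathrm{st}(X)^{j+1}\|E\|^j$. This is at most $2\,\mathrm{st}(X)$ when $\|E\|\,\mathrm{st}(X)\le1/2$, which proves (a) and the first claim of (b).

The operator $\mathcal T:X\mapsto X-\mathcal AX\mathcal A^\top$ has inverse $Y\mapsto\sum_j\mathcal A^jY(\mathcal A^j)^\top$, of norm at most $\mathrm{st}(\mathcal A)^2$. By (1), $J=\mathrm{tr}(\mathcal Q\,\mathcal T^{-1}\mathcal W)$, where $\mathcal Q,\mathcal W,\mathcal T$ are polynomials of bounded degree in $(\phi,\theta)$. Differentiate three times, using $D(\mathcal T^{-1})=-\mathcal T^{-1}(D\mathcal T)\mathcal T^{-1}$. ∎

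The next lemma shows that the optimal policy is part of a well-conditioned coordinate system on the space of plants. Define
$$\Psi(\phi)=(\theta_*(\phi),B,C,S,G,\Sigma,N).$$

**Lemma 10.** *Near a $\kappa$-regular plant, $\Psi$ is a smooth map between spaces of equal dimension. At that plant, $G,N\succeq I/\kappa$, and each of*
$$|\Psi|,\quad \|D\Psi\|,\quad \|(D\Psi)^{-1}\|,\quad \|D^2\Psi\|,\quad \mathrm{st}(\mathcal A(\phi,\theta_*))$$
*is at most $\kappa^{O(1)}$. So are the first two derivatives of $\min_\theta J(\phi,\theta)$.*

*Proof.* The first stage cost gives $S\succeq I/\kappa$, and the feedback $K'$ gives $\|S\|\le\kappa^{O(1)}$. The blocks of (2) then give $G\succeq I/\kappa$ and $\|G\|,\|K_*\|\le\kappa^{O(1)}$.

Put $A_*=A+BK_*$. Evaluating (2) on $[I;K_*]$ gives $A_*^\top SA_*\preceq S-I/\kappa$. Therefore
$$\|A_*^j\|^2\le\kappa\|S\|\big(1-1/(\kappa\|S\|)\big)^j,$$
and $\mathrm{st}(A_*)\le\kappa^{O(1)}$. The same argument applies to (3). With (7), this bounds $|\Psi|$ and $\mathrm{st}(\mathcal A(\phi,\theta_*))$.

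Equations (2), (3) and $A=F_*-BK_*+L_*C$ express $\phi$ as a polynomial map $P$ of $\Psi(\phi)$, of bounded degree. We show that $DP$ has an inverse of norm $\kappa^{O(1)}$. Exchanging the coordinate $F_*$ for $A$ is a quadratic change of variables with a quadratic inverse. It therefore suffices to fix $A,B,C$ and to invert the derivatives of $(S,K_*,G)\mapsto Q$ and $(\Sigma,L_*,N)\mapsto W$.

With $U=\begin{pmatrix}I&0\\K_*&I\end{pmatrix}$, differentiating (2) gives
$$U^\top\dot Q\,U=\begin{pmatrix}\dot S-A_*^\top\dot SA_*&\ast\\-G\dot K_*-B^\top\dot SA_*&\dot G-B^\top\dot SB\end{pmatrix},$$
where $\ast$ is determined by symmetry. For any symmetric $\dot Q$, this determines $\dot S$, and then $\dot K_*$ and $\dot G$, each with norm at most $\kappa^{O(1)}|\dot Q|$. The map to $W$ is handled by transposition.

The inverse function theorem and uniqueness of the stabilizing solutions show that $\Psi$ is a smooth local inverse of $P$. The formulas $D\Psi=(DP)^{-1}$ and $D^2\Psi=-D\Psi\,D^2P[D\Psi\,\cdot,D\Psi\,\cdot]$ give the derivative bounds. The last claim follows from $\min_\theta J=J(\phi,\theta_*(\phi))$ and Lemma 9(b). ∎

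The following bound is in the spirit of the robust controllability estimates of Tsiamis and Pappas (2021).

**Lemma 11.** *Let $|\theta|\le R$ and $\mathrm{dist}(\theta,\mathcal Z)\ge d$, where $0<d\le1\le R$. Then the $n$-th singular values of $\mathcal C(\theta)$ and $\mathcal O(\theta)$ are at least $(d/(4nR))^k$.*

*Proof.* By transposition it suffices to treat $\mathcal C$. Let $a_1$ be a unit vector and $s=|a_1^\top\mathcal C|$. Build orthonormal vectors by the Arnoldi recursion
$$F^\top a_i=\sum_{l\le i}\gamma_{li}a_l+\beta_ia_{i+1},\qquad |\gamma_{li}|\le R,\quad \beta_i\ge0.$$
Stop at the first index $j$ for which $j=k$ or $\beta_j<d/2$.

Put $s_i=\max_{0\le l\le k-i}|a_i^\top F^lL|$. Then $s_1\le s$, and for $i<j$ the recursion gives $s_{i+1}\le(2/d)(1+nR)\max_{l\le i}s_l$. Hence $|a_i^\top L|\le(4nR/d)^{k-1}s$ for all $i\le j$.

Replace $L$ by $L-\sum_{i\le j}a_ia_i^\top L$. If $j<k$, also replace $F$ by $F-\beta_ja_ja_{j+1}^\top$. For the new policy, the vectors $(F^\top)^la_1$ with $l<k$ lie in the span of $a_1,\dots,a_j$, and the columns of $L$ are orthogonal to that span. So the new policy lies in $\mathcal Z$. It follows that
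$$d\le d/2+\sqrt n\,(4nR/d)^{k-1}s,$$
which gives the claim. ∎

In the next lemma, (b) is an instance of the balancedness laws of gradient descent (Du et al. 2018). Part (c) uses the convexity found by Kempf and Ness (1979), which Helmke and Moore (1994) apply to linear systems.

**Lemma 12.** *(a) $|\mu(\theta)-\mu(\theta')|\le2|\theta-\theta'|\,|\theta+\theta'|$. In particular, $|\mu(\theta)|\le2|\theta|^2$.*

*(b) If $\theta$ stabilizes $\phi$ and $\nabla=\nabla_\theta J(\phi,\theta)$, then $\mu(\theta-\eta\nabla)=\mu(\theta)+\eta^2\mu(\nabla)$.*

*(c) If $\|T\|,\|T^{-1}\|\le\Gamma$, then $|T\cdot\theta|^2\le|\theta|^2+2\sqrt n\,|\mu(T\cdot\theta)|\log\Gamma$.*

*Proof.* For symmetric $X$, let $\mathcal D_X\theta=(XF-FX,XL,-KX)$. This operator is self-adjoint, has norm at most $2|X|$, and satisfies
$$\langle\mu(\theta),X\rangle=\langle\theta,\mathcal D_X\theta\rangle,\qquad e^{sX}\cdot\theta=e^{s\mathcal D_X}\theta .$$
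The first identity gives (a). Invariance of $J$ and the second identity give $\langle\nabla,\mathcal D_X\theta\rangle=0$, and (b) follows by expanding the first.

For (c), write the polar decomposition $T=e^XU$, so that $|X|\le\sqrt n\log\Gamma$. The function $f(s)=|e^{s\mathcal D_X}(U\cdot\theta)|^2$ is a nonnegative combination of exponentials, so it is convex. Thus
$$|T\cdot\theta|^2-|\theta|^2=f(1)-f(0)\le f'(1)=2\langle\mu(T\cdot\theta),X\rangle .\qquad∎$$

**Lemma 13.** *If $m,p\ge2$, then $\mathcal Z$ is defined by polynomials of degree at most $2nk$ and has codimension at least two.*

*Proof.* The set is defined by the products of an $n\times n$ minor of $\mathcal C$ with one of $\mathcal O$. For the dimension, by transposition it suffices to treat $\mathcal C$.

Fix a unit vector $a$, and consider the pairs $(F,L)$ with $a^\top\mathcal C=0$. Let $j$ be the dimension of $V=\mathrm{span}\{(F^\top)^la:l<k\}$. Given $F$, the condition imposes $jp$ independent linear constraints on $L$.

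If $j=k$, the codimension is at least $kp\ge n+1$.

If $j<k$, then $V$ is invariant under $F^\top$. The matrix $F$ is specified by the vectors $(F^\top)^la$ for $1\le l<j$, by $(F^\top)^ja\in V$, and by the action of $F^\top$ on $V^\perp$. These are at most $n(j-1)+j+n(n-j)=n^2-(n-j)$ parameters. The codimension is at least $n-j+jp\ge n+1$.

All these sets are semialgebraic. Letting $a$ range over the $(n-1)$-dimensional sphere leaves codimension at least two. ∎

## Appendix C. Proof of Proposition 2

Write $\Delta=\Delta(\phi,\theta)$, and write $X\approx Y$ if $|X-Y|\le R^{O(k)}\sqrt\Delta$. No implied constant below depends on $c_1$, which is chosen last.

**Impulse responses.** Lemmas 1 and 10 give $|\mathcal K\mathcal A^j\mathcal L|\le R\sqrt\Delta$ for every $j\ge0$. Direct multiplication gives
$$\mathrm{diag}(F_*,F)=\mathcal A-\mathcal L[C\ 0]-[B;0]\mathcal K .$$
Consequently,
$$h_j(\theta)-h_j(\theta_*)=\mathcal K\big(\mathcal A-\mathcal L[C\ 0]-[B;0]\mathcal K\big)^{j-1}\mathcal L .$$
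Expand the right side into $3^{j-1}$ products. In each, take the first occurrence of $\mathcal L$ and the last occurrence of $\mathcal K$ before it. Only factors $\mathcal A$ lie between them, so this subproduct has norm at most $R\sqrt\Delta$. There are at most $2j$ other factors, each of norm $R^{O(1)}$. Hence $h_j(\theta)\approx h_j(\theta_*)$ for $j\le2k$.

**Part (a).** We use the Ho–Kalman construction, whose stability was studied by Oymak and Ozay (2019). Let stars denote quantities at $\theta_*$. The blocks of the following matrices are impulse responses, so
$$\mathcal{OC}\approx\mathcal O_*\mathcal C_*,\quad \mathcal OF\mathcal C\approx\mathcal O_*F_*\mathcal C_*,\quad \mathcal OL\approx\mathcal O_*L_*,\quad K\mathcal C\approx K_*\mathcal C_* .$$
By Lemmas 10 and 11, the pseudoinverses $\mathcal C_*^+$ and $\mathcal O_*^+$ have norm $R^{O(k)}$, and $\mathcal C_*\mathcal C_*^+=\mathcal O_*^+\mathcal O_*=I$. Put $T=\mathcal C\mathcal C_*^+$ and $U=\mathcal O_*^+\mathcal O$. Both have norm $R^{O(k)}$, and
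$$UT\approx I,\qquad UFT\approx F_*,\qquad UL\approx L_*,\qquad KT\approx K_* .$$
For large $c_1$ we have $\|UT-I\|\le1/2$. Then $T^{-1}=(UT)^{-1}U$ has norm $R^{O(k)}$, and $T^{-1}\approx U$. Thus $T^{-1}\cdot\theta\approx\theta_*$ and $\theta\approx\bar\theta:=T\cdot\theta_*$.

**Part (b).** The closed loop at $\bar\theta$ is conjugate to the one at $\theta_*$ by $\mathrm{diag}(I,T)$. So $|\bar\theta|$ and $\mathrm{st}(\mathcal A(\phi,\bar\theta))$ are at most $R^{O(k)}$. By Lemmas 9 and 10, there is a ball of radius $R^{-O(k)}$ around $(\phi,\bar\theta)$ on which $\mathrm{st}(\mathcal A)$, the first three derivatives of $J$, and the first two derivatives of $\Delta$ are at most $R^{O(k)}$. For large $c_1$, this ball contains the ball in (b).

**Part (c).** Let $f(s)=\Delta(\phi,\bar\theta+s(\theta-\bar\theta))$. Since $\bar\theta$ is optimal, $f(0)=f'(0)=0$. Therefore
$$|f'(1)-2f(1)|=\Big|\int_0^1s(1-s)f'''(s)\,ds\Big|\le R^{O(k)}\Delta^{3/2}\le\Delta$$
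for large $c_1$. It follows that
$$\Delta\le f'(1)\le|\nabla_\theta J|\,|\theta-\bar\theta|\le R^{O(k)}|\nabla_\theta J|\sqrt\Delta .$$
Choosing $c_1$ large enough for these finitely many requirements proves all three parts. ∎

## Appendix D. Proof of Theorem 3

Let $R=M^{c'}$, with $c'\ge2$ chosen below, and let $\Gamma=R^{c_1k}$. Since $M\ge3$, we have $\Gamma\ge R\ge9$. Take $c_2=5c_1c'$, so that $\eta\le\Gamma^{-5}$. Write $\Delta_i=\Delta(\phi_i,\theta_i)$ and $\nabla_i=\nabla_\theta J(\phi_i,\theta_i)$.

We prove by induction that $\Delta_i\le\eta$ and $|\theta_i|\le R$. Both hold at $i=0$. Suppose they hold up to step $i$, so that Proposition 2 applies at each step $j\le i$.

**The gap stays small.** Step $j$ moves $(\phi_j,\theta_j)$ by at most $\eta\Gamma+2\eta^3\le1/\Gamma$. Proposition 2(b) gives
$$\Delta_{j+1}\le\Delta_j-\tfrac\eta2|\nabla_j|^2+\Gamma\big(|\phi_{j+1}-\phi_j|+\eta|e_j|\big). \tag{8}$$
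With Proposition 2(c),
$$\Delta_{i+1}\le\Big(1-\frac{\eta}{2\Gamma}\Big)\eta+2\Gamma\eta^3\le\eta .$$

**The matrix $\mu$ stays bounded.** Summing (8) gives
$$\sum_{j\le i}\eta^2|\nabla_j|^2\le2\eta\big(\eta+\Gamma(M+1)\big)\le1 .$$
By Lemma 12(a,b), step $j$ changes $\mu$ by at most $2\eta^2|\nabla_j|^2+5R|e_j|$. Hence $|\mu(\theta_i)|\le2M^2+3$.

**The policy stays bounded.** Let $\bar\theta=T\cdot\theta_*(\phi_i)$ be given by Proposition 2(a). Then $|\theta_i-\bar\theta|\le\sqrt{\Gamma\eta}\le1/(9R)$, so $|\mu(\bar\theta)|\le2M^2+4$. Since $\phi_i$ is $M$-regular and $k\le M$, Lemmas 10 and 12(c) give
$$|\bar\theta|^2\le M^{O(1)}+2\sqrt n\,(2M^2+4)\,c_1k\log R\le M^{c''}\log R,$$
where $c''$ is absolute and does not depend on $c'$.

Choose $c'$ so that $M^{c''}c'\log M\le(M^{c'}-2)^2$ for all $M\ge3$. Then $|\bar\theta|\le R-2$, and so $|\theta_{i+1}|\le R$. This closes the induction.

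Finally, Proposition 2(a) gives $|T^{-1}\cdot\theta_i-\theta_*(\phi_i)|\le\sqrt{\Gamma\eta}\le1/M$. ∎

## Appendix E. Proof of Theorem 4

**Part (a).** Let $q\le\kappa^{O(1)}$ be the dimension of the space of plants, and let $E=D\Psi(\bar\phi)$. On the unit ball, define
$$\Phi(\xi)=\sigma^{-1}E^{-1}\big(\Psi(\bar\phi+\sigma\xi)-\Psi(\bar\phi)\big).$$
For large $c_3$, Lemmas 9(a) and 10 give $\|D\Phi-I\|\le\kappa^{O(1)}\sigma\le1/(2q)$. So $\Phi$ is injective, its Jacobian determinant is at least $1/2$ in absolute value, and its image lies in the ball of radius $1+1/(2q)$. That ball has at most twice the volume of the unit ball. The law of $\Phi(\xi)$ is therefore at most four times the uniform law on the larger ball.

Let $Z$ be the set of $\zeta\in\mathbb R^q$ for which the policy coordinates of $\Psi(\bar\phi)+\sigma E\zeta$ lie in $\mathcal Z$. Since $E$ is invertible, Lemma 13 shows that $Z$ has codimension at least two and is defined in degree at most $2nk$.

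If $d(\bar\phi+\sigma\xi)\le\alpha$, then $\mathrm{dist}(\Phi(\xi),Z)\le\|E^{-1}\|\alpha/\sigma$. The claim follows from (4) and Lemma 10.

**Part (b).** Write $\phi_s=(1-s)\phi+s\bar\phi+s\sigma\xi$. These plants are $2\kappa$-regular. By Lemma 10, $s\mapsto d(\phi_s)$ is $b$-Lipschitz for a deterministic $b$ with $1\le b\le\kappa^{O(1)}$.

For $s\le s_0=d_0/(2b)$, the margin is at least $d_0/2>\alpha$. Cover $[s_0,1]$ by at most $2b/\alpha$ of its points, so that every $s$ in it is within $\alpha/b$ of one of them. If the margin is at most $\alpha$ somewhere, it is at most $2\alpha$ at one of these points.

At each such point, apply (a) with centre $(1-s)\phi+s\bar\phi$ and radius $s\sigma$. The union bound gives
$$\frac{2b}{\alpha}\cdot\kappa^{O(1)}\Big(\frac{2\alpha}{s_0\sigma}\Big)^2\le\kappa^{O(1)}\frac{\alpha}{(\sigma d_0)^2}.\qquad∎$$

## Appendix F. Proofs of Theorem 5 and Corollary 6

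**Margins.** Take $c_0$ large. Every simulator visited is within $\sigma$ of a nominal segment, and so is the segment from the start of round $\ell$ to $\bar\phi_\ell$. All these plants are $2\kappa$-regular. Conditionally on the past and on $\bar\phi_\ell$, the vector $\xi$ is still uniform, so Theorem 4 applies with $2\kappa$ in place of $\kappa$.

For a large absolute constant $a$, put
$$d_1=\min\Big(d_0,\frac{\sigma\delta}{r\kappa^{a}}\Big),\qquad d_2=\frac{\delta(\sigma d_1)^2}{r\kappa^{a}} .$$
By Theorem 4(a), a round ends with margin below $d_1$ with probability at most $\delta/(3r)$. By Theorem 4(b), a round that starts with margin at least $d_1$ meets a margin below $d_2$ with probability at most $\delta/(3r)$. Hence, with probability at least $1-2\delta/3$, all margins are at least $d_2$.

**Tracking.** The path has length at most $4\kappa r$. Choose $M'=M^{O(1)}$ that is at least $4\kappa r$, $1/d_2$, $1/\sigma$ and $|\theta_0|$. Choose $c$ so that $\eta\le(M')^{-c_2k}$. Each step moves the simulator by at most $4\kappa/\tau\le\eta^3$. Theorem 3 applies with $M'$, so each $\theta_i$ is equivalent to a policy $\theta_i'$ with $|\theta_i'-\theta_*(\phi_i)|\le\sigma$.

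By Lemmas 9 and 10, $\Delta$ is $\kappa^{O(1)}$-Lipschitz on a ball of radius $\kappa^{-O(1)}$ around $(\phi_i,\theta_*(\phi_i))$, where it vanishes. These bounds involve neither the margin nor $\sigma$. For large $c_0$ and $|\phi'-\phi_i|\le2\sigma$,
$$\Delta(\phi',\theta_i)=\Delta(\phi',\theta_i')\le3\sigma\kappa^{O(1)}\le\epsilon .$$

**Rollouts.** Let $\Gamma=M^{O(k)}$ be the constant from the proof of Theorem 3. Consider a policy in the ball of Proposition 2(b), and let $\hat J$ be its average cost over $H$ steps from $(x_0,z_0)=0$.

The covariance at time $t$ is $X-\mathcal A^tX(\mathcal A^t)^\top$, so the bias of $\hat J$ is at most $\Gamma^{O(1)}/H$. The map from the standardized noise sequence to the state sequence has norm at most $\mathrm{st}(\mathcal A)\|\mathcal W\|^{1/2}$. Thus $H\hat J$ is a quadratic form of norm $\Gamma^{O(1)}$ in at most $2nH$ standard Gaussians, and $\mathrm{Var}(\hat J)\le\Gamma^{O(1)}/H$.

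Coordinatewise differences of width $h\le1/\Gamma$ therefore estimate the gradient with root mean square error at most $\Gamma^{O(1)}\big(h+1/(h\sqrt H)\big)$. Since $r\tau=M^{O(k)}$, we may choose $1/h$ and $H$ of size $M^{O(k)}$ so that the error exceeds $\eta^2/(r\tau)$ with probability at most $\delta/(3r\tau)$.

Theorem 3 applies up to the first such error or margin failure, so this conditional bound is valid at every step until then. A union bound completes the proof of Theorem 5. ∎

**Proof of Corollary 6.** For $|\theta|\le1/2$, the stage cost of $\phi[\theta]$ is at least
$$\tfrac34|x|^2+|u-Kx|^2\ge\tfrac12(|x|^2+|u|^2).$$
Likewise, its noise covariance is at least $I/2$. On the first segment, the state matrix has norm at most $1/2$, so zero gains show that the segment is $O(\kappa)$-regular. On the second segment, the state matrix is $sA$ with $s\in[0,1]$, and the gains $sK'$ and $sL'$ show that it is $\kappa$-regular.

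By (4) and Lemma 13, $d(\phi[\theta_0])=\mathrm{dist}(\theta_0,\mathcal Z)\ge\delta\kappa^{-O(1)}$ with probability at least $1-\delta/2$. Theorem 5, with $r=2$ and failure probability $\delta/2$, proves (a).

The padded target is $3\kappa$-regular and has $k=1$, so (a) applies to it with polynomially many steps. On the unperturbed padded target, the auxiliary blocks of a policy do not affect $\mathcal A$, and they add only positive semidefinite terms to $\mathcal Q$ and $\mathcal W$. By (1), deleting them cannot increase the cost. The padded and original targets thus have the same optimal cost, and (b) follows. ∎

## Appendix G. Proofs of Propositions 7 and 8

**Proof of Proposition 7.** The first state coordinate is pure noise, so the actions do not affect the observations. The closed loop is stable exactly when $F$ is. The sequence $y_t$ is white with covariance $P_p$, where $P_l=\mathrm{diag}(2,1,\dots,1)\in\mathbb R^{l\times l}$, and $u_t=\sum_{j\ge1}h_jy_{t-j}$.

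Only the last state coordinate depends on the policy:
$$x^{(n)}_{t+1}=\lambda^{n-1}x^{(1)}_{t-n+2}+u^{(1)}_t+(\text{noise independent of }y\text{ and }x^{(1)}).$$
Hence, for a constant $b_\lambda$,
$$J(\phi^\lambda,\theta)=b_\lambda+V(\theta)+2\lambda^{n-1}(h_{n-2})_{11},\qquad V(\theta)=\sum_{j\ge1}\big|P_m^{1/2}h_jP_p^{1/2}\big|^2 .$$

Suppose $|\theta|\le1/2$. Since $h_j$ is homogeneous of degree $j+1\ge2$, we have $\langle\theta,\nabla V\rangle\ge4V$. Since $\|Dh_j\|\le(j+1)2^{-j}$, the Cauchy–Schwarz inequality gives
$$|\nabla V|^2\le16V\sum_{j\ge1}(j+1)^24^{-j}\le32V .$$
So $|\theta-\eta\nabla V|\le|\theta|$ for $0\le\eta\le1/4$. The last term of $J$ adds at most $(n-1)2^{1-n}$ to the norm in each step. By induction, $|\theta_i|\le1/2$ for $i\le2^{n-3}/n$, and then $J(\phi^1,\theta_i)\ge b_1-2^{2-n}$.

A shift register realizes $h_{n-2}=-\frac14\mathbf e_1\mathbf e_1^\top$ with all other $h_j=0$, and has cost $b_1-1/4$. The gap is therefore at least $1/4-2^{2-n}\ge1/8$. ∎

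**Proof of Proposition 8.** Let $\iota(F,L,K)=(F^\top,K^\top,L^\top)$. When $m=p=1$, this linear isometry preserves every $h_j$. It also preserves the closed-loop characteristic polynomial
$$\det(zI-A)\,\det(zI-F)\,\big(1-C(zI-A)^{-1}B\cdot K(zI-F)^{-1}L\big).$$
Hence $J(\phi,\iota\theta)=J(\phi,\theta)$ for every plant, and the gradient at a fixed point of $\iota$ is itself fixed by $\iota$.

Since $\iota\theta_0=\theta_0$, every iterate has $K=L^\top$, and so $KL\ge0$. An iterate that does not stabilize the target has infinite gap. For any other iterate, use $G=N=1$ and $K_*L_*=-|L_0|^2$. The term $j=0$ of (5) gives
$$\Delta(\phi^{\rm tar},\theta_i)\ge(KL+|L_0|^2)^2\ge|L_0|^4 .\qquad∎$$
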